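# Finite-time Estimation of the Stability Radius of Linear Systems: How Far the Burn-in Can Be Shortened

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares guarantee of Jedra and Proutiere for a stable $d$-dimensional system takes effect after a burn-in governed by $\mathcal H(A)$, the inverse distance of the system to instability. The learner does not know this number. Their theorem reveals it, up to a constant factor and with confidence $1-\delta$, after $O(\mathcal H(A)^2(d+\log(1/\delta)))$ observations. We determine how far this can be improved. Under standard Gaussian noise, the trajectory length needed to tell $\mathcal H(A)\le H$ from $\mathcal H(A)\ge\kappa H$ is of order
$$H\left(\frac d{\kappa^3}+d^{1/4}\log^{3/4}(1/\delta)+\log(1/\delta)\right),$$
provided that $\kappa$ exceeds a universal constant and $\delta\le\min\{2^{-10},1/(dH)\}$. The case $\kappa=\infty$ amounts to certifying stability. For fixed $H$ and fixed $\delta\le 2^{-10}$, this takes $\Theta((d\log d)^{1/4})$ observations. We also prove a lower bound for each symmetric stable system, in terms of the Schatten 4-norm of its resolvent, and show that it is attained for small $\delta$.

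## 1 Introduction

We observe one trajectory of the system
$$x_0=0,\qquad x_{s+1}=Ax_s+\eta_{s+1},\tag{1}$$
where $A\in\mathbb R^{d\times d}$ is unknown. The noise vectors are i.i.d., with independent, centered, unit-variance sub-gaussian coordinates. For stable $A$, Jedra and Proutiere [1] prove that the Ordinary Least Squares (OLS) estimator $A_t$ satisfies $\|A_t-A\|\le\varepsilon$ with probability at least $1-\delta$ once
$$\lambda_{\min}\Big(\sum_{s<t}\Gamma_s(A)\Big)\ge c\max\{\varepsilon^{-2},\|\Gamma\|^2\}\,(d+\log(1/\delta)).\tag{2}$$
Here $\Gamma_s(A)=\sum_{k=0}^sA^k(A^k)^\top$, and $\Gamma$ is the block Toeplitz matrix that maps the noise to the trajectory. As $t$ grows, $\|\Gamma\|$ increases to
$$\mathcal H(A)=\sup_{|z|\le1}\|(I-zA)^{-1}\|\ \le\ \mathcal J(A)=\sum_{s\ge0}\|A^s\|.$$
We call $A$ unstable if $\rho(A)\ge1$, and then set $\mathcal H(A)=\infty$.

The second term in the maximum in (2) is a burn-in. To know that it has elapsed, one needs an upper bound on $\|\Gamma\|$, and to apply the theorem at all one needs stability. Both can be obtained from OLS. Indeed, the stability radius $1/\mathcal H(A)=\min_{|z|\le1}s_{\min}(I-zA)$ is 1-Lipschitz in $A$. Hence, at accuracy $\varepsilon=1/(2\mathcal H(A))$, the number $\mathcal H(A_t)$ is within a factor 2 of $\mathcal H(A)$. The left side of (2) is at least $t$, with equality for singular $A$. So (2) delivers this estimate at a time of order
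$$\mathcal H(A)^2\,(d+\log(1/\delta)).\tag{3}$$

We ask how much sooner an arbitrary procedure can do the same. Our lower bounds (for Gaussian noise) and a matching estimator give the following answer, up to logarithmic factors that disappear at high confidence.

- The exponent of $\mathcal H(A)$ in (3) can be lowered from 2 to 1, and no further.
- The factor $d$ is necessary for a constant-factor estimate. If a large factor $\kappa$ is tolerated, it becomes $d/\kappa^3$.
- This gain stops at $d^{1/4}$, which is the cost of certifying any finite bound on $\mathcal H(A)$.

For instance, systems with $\|A\|\le1/2$ can be told apart from all unstable systems after $\Theta((d\log d)^{1/4})$ steps, at a fixed small error probability. At that time the observed states span a vanishing fraction of the $d$ dimensions.

The exponent $1/4$ has a simple source. Take the normalized Fourier coefficients of the trajectory on two distant windows of length $m$. A unit root at the chosen frequency contributes about $m^2$ to their inner product. The $d$ stable modes contribute terms with random signs, of total size at most about $\sqrt d\,\mathcal H(A)^2$.

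**Notations.** We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_4=\|WW^*\|_F^{1/2}$ for the Schatten 4-norm. For stable $A$, set $R(z)=(I-zA)^{-1}$ and
$$h=\mathcal H(A),\qquad h_4=\sup_{|z|\le1}\|R(z)\|_4 .$$
Then $\max\{h,d^{1/4}\}\le h_4\le d^{1/4}h$. If $A$ is symmetric with eigenvalues $\lambda_j$, then $h=\mathcal J(A)=1/(1-\rho(A))$ and
$$h_4^4\le\sum_j(1-|\lambda_j|)^{-4}\le2h_4^4.\tag{4}$$
We write $L=\log(1/\delta)$, and $\mathbb P_A$ for the law of $(x_1,\dots,x_t)$.

## 2 Related work

Finite-time bounds for OLS are given in [1, 2, 3] and refined in [4]. Lower bounds appear in [2, 5, 6]. These results concern recovery of the whole matrix, and the upper bounds require at least $d$ observations. Their lower bounds do not apply to the estimation of a single functional such as $\mathcal H(A)$.

The closest question we know of is that of Tu, Boczar and Recht [7]. They estimate the $\mathcal H_\infty$ norm of a scalar finite impulse response filter from input-output experiments, and show that under passive sampling this is as hard as identifying the filter. They treat additive accuracy, whereas we treat multiplicative accuracy for a high-dimensional system whose input is unobserved.

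Costa et al. [8] study inference of the distance to instability for high-dimensional Ornstein–Uhlenbeck processes with symmetric drift. Hu, Wierman and Qu [9] stabilize a system without identifying all of it, when there are few unstable modes and these grow exponentially. Our estimator needs no assumption on $A$, and our hardest alternatives have a unit root. For finite reversible Markov chains, the analogous problem is estimation of the mixing time from one path [10]. We are not aware of an earlier appearance of the rates $d/\kappa^3$ and $d^{1/4}$ for this problem, or of the role of $h_4$.

Several of our tools are borrowed.

- Singular values of the cross product of two parts of a sample were used for i.i.d. data by Yata and Aoshima [11].
- Writing the statistic as a chaos in the noise, then combining the Hanson–Wright inequality [12] with a net, follows [1].
- The blockwise small-ball argument is in the spirit of [2].
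- The lower bounds use the truncated second moment method, familiar from spiked random matrix models [13], and a change of measure as in [5].

## 3 Main results

A *test of length $t$* is a possibly randomized rule that sees $x_1,\dots,x_t$ and accepts or rejects. For $r\in(1,\infty]$, it is *$(r,\delta)$-sound* if it accepts with probability at most $\delta$ under every $B$ with $\mathcal H(B)\ge r$. Thus acceptance by an $(\infty,\delta)$-sound test is a certificate of stability.

**Theorem 1 (Lower bounds).** *Let the noise be standard Gaussian and let $\delta\le2^{-10}$. Let $A$ be symmetric and stable. Consider a test of length $t$ that accepts with probability at least $1-\delta$ under $A$.*

*(a) If the test is $(\infty,\delta)$-sound, then $t\ge\max\{hL/2,\ h_4L^{3/4}/5\}$.*

*(b) If $A=(1-1/h)I$ and the test is $(\kappa h,\delta)$-sound with $1<\kappa<\infty$, then $t> hd/(64\kappa^3)$.*

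*(c) If $A=0$ and the test is $(\infty,\delta)$-sound, then $t\ge c(d\log d)^{1/4}$ for a universal $c>0$.*

The test may be designed with knowledge of $A$. Parts (a) and (b) use soundness only against symmetric matrices, so they hold equally with $\mathcal J$ in place of $\mathcal H$.

**Theorem 2 (A matching estimator).** *Let the noise coordinates have $\psi_2$-norm at most $K$. There are $\kappa_0$ and $C$, depending only on $K$, with the following property. For $\kappa\in[\kappa_0,\infty]$ and $\delta\in(0,1/2]$, there is a stopping rule with an output $\hat h$, depending only on $d,K,\kappa,\delta$, such that for every $A\in\mathbb R^{d\times d}$, with probability at least $1-\delta$:*

- *if $A$ is unstable, the rule never stops;*
- *if $A$ is stable, the rule returns a finite $\hat h$ with $h<\hat h\le\kappa h$, by time*
$$C\Big(\frac{hd}{\kappa^3}+h_4\,\ell^{3/4}+h\ell\Big),\qquad \ell=\log(h_4/\delta).$$

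Take $\kappa=\infty$ and Gaussian noise. By Theorem 1(a), this single rule is optimal up to a universal factor at every symmetric stable $A$, as soon as $\delta\le\min\{2^{-10},1/h_4\}$. We do not claim optimality at each non-symmetric $A$. Over all matrices, we obtain the minimax rate.

Let $\tau(H,\kappa,\delta)$ be the least length of a $(\kappa H,\delta)$-sound test that accepts with probability at least $1-\delta$ whenever $\mathcal H(A)\le H$.

**Corollary 1.** *Let the noise be standard Gaussian, $H\ge1$, $\kappa\in[\kappa_0,\infty]$ and $\delta\le2^{-10}$. Put $\Phi(x)=H(d/\kappa^3+d^{1/4}x^{3/4}+x)$. For universal $c,C>0$,*
$$c\,\Phi(\log(1/\delta))\le\tau(H,\kappa,\delta)\le C\,\Phi(\log(dH/\delta)).$$
*The two sides are of the same order when $\delta\le1/(dH)$. For fixed $H$ and $\delta$, we have $\tau(H,\infty,\delta)=\Theta((d\log d)^{1/4})$ as $d\to\infty$.*

The example behind Theorem 1(b) also limits the second main result of [1], which compares the spectrum of the covariates matrix with that of the Gramian.

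**Corollary 2.** *Let the noise be standard Gaussian and let $64\le J\le t\le2^{-30}dJ$. No function of $x_1,\dots,x_t$ is within a factor 2 of $\lambda_{\max}(\sum_{s<t}\Gamma_s(A))$ with probability at least $1-2^{-10}$ for every symmetric $A$ with $\mathcal J(A)\le J$.*

On the systems used in the proof, [1, Lemma 2] gives such an estimate at $t=O(dJ)$. There, its burn-in cannot be improved by using a different statistic.

## 4 Spectrum of a Cross-Gram Matrix

This section builds the test behind Theorem 2. Constants here depend only on $K$.

Fix integers $m,n\ge1$, let $t=3mn$, and cut the trajectory into $3n$ blocks of length $m$. For $|z|=1$, define
$$y_j(z)=\frac1{\sqrt m}\sum_{s=1}^mz^sx_{jm+s},\qquad Y_-(z)=[y_0,\dots,y_{n-1}],\qquad Y_+(z)=[y_{2n},\dots,y_{3n-1}].$$
The middle third is discarded. With $p=1/(160K^4)$, the test $T(m,n)$ accepts if and only if
$$Z:=\max_{z^{7m}=1}\|Y_-(z)^*Y_+(z)\|\le\frac{p\,nm^2}{256}.$$

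**Proposition 1.** *There is $C_*\ge1$ such that the following holds for $\delta\in(0,1/2]$ and $N=n+\log(m/\delta)$.*

*(i) If $m\le\mathcal H(A)\le\infty$ and $n\ge C_*L$, then $T(m,n)$ accepts with probability at most $\delta$.*

*(ii) If $A$ is stable, $nm^2\ge C_*(h_4^2\sqrt N+h^2N)$ and $mn\ge24h\log(2h_4)$, then $T(m,n)$ accepts with probability at least $1-\delta$.*

The proof uses three lemmas, proved in Appendix A. Write $P_i(z)=\sum_{k=0}^i(zA)^k$ and
$$Q(z)=m^{-1/2}[P_0(z),\dots,P_{m-1}(z)].$$
The conditional covariance of $y_j(z)$ given the earlier blocks is $Q(z)Q(z)^*$.

**Lemma 1 (Resonance).** *If $m\le\mathcal H(A)\le\infty$, then $\|Q(z)\|>m/8$ for some $z$ with $z^{7m}=1$.*

**Lemma 2 (Small ball).** *Let $A$ be arbitrary and $|z|=1$. Let $w\in\mathbb C^d$ be a function of $x_0,\dots,x_{j_0m}$. With probability at least $1-e^{-pn/8}$,*
$$\sum_{j=j_0}^{j_0+n-1}|w^*y_j(z)|^2\ge\frac{pn}4\|w^*Q(z)\|^2.$$

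**Lemma 3 (Decay).** *If $A$ is stable, then $\|A^j\|\le2he^{-j/(3h)}$ for all $j\ge0$.*

### 4.1 Proof of Proposition 1(i)

Take $z$ from Lemma 1. Let $\lambda=\|Q(z)\|^2>m^2/64$, and let $u$ be a top left singular vector of $Q(z)$. By Lemma 2, outside an event of probability $e^{-pn/8}$,
$$\|Y_-^*u\|^2\ge pn\lambda/4.$$
Set $a=Y_-^*u/\|Y_-^*u\|$ and $w=Y_-a$. The vector $w$ depends only on the first third of the trajectory, and $u^*w=\|Y_-^*u\|$. Hence
$$\|w^*Q(z)\|^2\ge\lambda|u^*w|^2\ge pn\lambda^2/4.$$
Now apply Lemma 2 to $w$ with $j_0=2n$. Outside a second event of probability $e^{-pn/8}$,
$$Z\ge\|w^*Y_+\|\ge pn\lambda/4>pnm^2/256.$$
Finally, $2e^{-pn/8}\le\delta$ when $C_*\ge16/p$. ∎

### 4.2 Proof of Proposition 1(ii)

Let $\xi$ be the vector that stacks $\eta_1,\dots,\eta_t$. The Hanson–Wright inequality [12, Theorem 1.1], applied to the real and imaginary parts of a fixed matrix $W$, gives for all $x>0$
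$$\mathbb P\Big(|\xi^\top W\xi-\operatorname{tr}W|>C(\|W\|_F\sqrt x+\|W\|x)\Big)\le4e^{-x}.\tag{5}$$

**Step 1** (The statistic as a chaos). Fix $z$ and unit vectors $a,b\in\mathbb C^n$. Then $Y_-a=\sum_sf_sx_s$ and $Y_+b=\sum_sg_sx_s$, where $f$ and $g$ are unit vectors supported on $[1,mn]$ and $(2mn,3mn]$. Thus $Y_-a=F\xi$, where
$$F=[F_1,\dots,F_t],\qquad F_k=\sum_{s\ge k}f_sA^{s-k}.$$
In the same way $Y_+b=G\xi$. Therefore $a^*Y_-^*Y_+b=\xi^\top W\xi$ with $W=F^*G$.

**Step 2** (Norms of $W$). Define $F_k$ by the same formula for all $k\in\mathbb Z$. For $|\omega|=1$ we have $\sum_kF_k\omega^{-k}=\hat f(\omega)R(\omega)$, where $\hat f(\omega)=\sum_sf_s\omega^{-s}$. Parseval's identity, with the uniform probability measure on the circle, gives
$$FF^*\preceq\sum_{k\in\mathbb Z}F_kF_k^*=\int|\hat f|^2RR^*,\qquad\int|\hat f|^2=1.$$
So $\|F\|\le h$ and $\|FF^*\|_F\le h_4^2$, and the same holds for $G$. It follows that
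$$\|W\|\le h^2,\qquad\|W\|_F^2=\operatorname{tr}(FF^*GG^*)\le h_4^4.$$

**Step 3** (Trace of $W$). We have $F_k=0$ for $k>mn$, $\|F_k\|\le h$, and $|g_s|\le1$. Lemma 3 and the bound $\sum_{j\ge0}e^{-j/(3h)}\le4h$ yield
$$|\operatorname{tr}W|\le dh\sum_{k\le mn}\sum_{s>2mn}\|A^{s-k}\|\le32dh^4e^{-mn/(3h)}\le(2h_4)^8e^{-mn/(3h)}\le1.$$

**Step 4** (Net argument). The unit sphere of $\mathbb C^n$ has a $1/4$-net with at most $9^{2n}$ points. The norm $\|Y_-^*Y_+\|$ is at most twice the maximum of $|a^*Y_-^*Y_+b|$ over pairs from the net. Apply (5) to all pairs and all $7m$ values of $z$, with $x=\log(28m\,9^{4n}/\delta)\le13N$. With probability at least $1-\delta$,
$$Z\le C'(h_4^2\sqrt N+h^2N).$$
The test then accepts if $C_*\ge256C'/p$. ∎

### 4.3 Proof of Theorem 2

Put $C_0=48C_*$. If $n\ge C_0\log(m/\delta)$, the condition on $n$ in Proposition 1(i) holds, and $N\le2n$. Suppose in addition that
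$$m\ge C_0\max\{h,h_4n^{-1/4}\}.\tag{6}$$
Then both conditions of Proposition 1(ii) hold. For the second, note that $\log(2h_4)\le\log(2m)+\frac14\log n\le2n$.

Let $\kappa_0=3C_0$. For $k=1,2,\dots$, run $T(m_k,n_k)$ on the first $3m_kn_k$ states, where
$$m_k=2^k,\qquad n_k=\big\lceil\kappa_0^4\big(\log(4^k/\delta)+d/\kappa^4\big)\big\rceil.$$
Stop at the first acceptance and return $\hat h=m_k$.

For stable $A$, let $(m_*,n_*)$ be the first pair $(m_k,n_k)$ that satisfies (6). Apply Proposition 1 to the $k$-th test with error probability $2^{-k}\delta$. With probability at least $1-\delta$, every test with $m_k\le\mathcal H(A)$ rejects and, if $A$ is stable, $T(m_*,n_*)$ accepts. This settles the unstable case, and gives $h<\hat h\le m_*$ in the stable case.

The pair preceding $(m_*,n_*)$ violates (6), and $n_k\le2n_{k-1}$. Hence
$$m_*\le\kappa_0\max\{h,h_4n_*^{-1/4}\}.$$
Since $h_4\le d^{1/4}h$ and $n_*\ge\kappa_0^4d/\kappa^4$, this gives $m_*\le\kappa h$. It also gives $m_*\le\kappa_0h_4$, so that $n_*\le C(\ell+d/\kappa^4)$. The rule therefore stops by time
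$$3m_*n_*\le3\kappa_0(hn_*+h_4n_*^{3/4})\le C'\big(hd/\kappa^3+h_4\ell^{3/4}+h\ell\big).\qquad∎$$

## 5 Proof of Theorem 1

Throughout this section the noise is standard Gaussian and $\delta\le2^{-10}$. For part (a), we hide a slow but stable mode in a random direction, so that the test still accepts. We then move that mode to the unit circle. The next two lemmas handle these two moves.

**Lemma 4 (Hiding a perturbation).** *Let $\theta$ be random, with an independent copy $\theta'$. To each value of $\theta$, attach a matrix $\Delta_\theta$ and a stopping time $\sigma_\theta\le t$ such that $\mathbb P_{A+\Delta_\theta}(\sigma_\theta<t)\le1/4$. Suppose that on every trajectory*
$$\sum_{s<\sigma_\theta\wedge\sigma_{\theta'}}\langle\Delta_\theta x_s,\Delta_{\theta'}x_s\rangle\le D(\theta,\theta').$$
*If $\mathbb P_A(\mathrm{reject})\le\delta$, then*
$$\mathbb E_\theta\,\mathbb P_{A+\Delta_\theta}(\mathrm{reject})\le\tfrac14+\big(\delta\,\mathbb Ee^{D(\theta,\theta')}\big)^{1/2}.$$

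*Proof.* For an adapted sequence $b=(b_s)$, the variable
$$\Lambda(b)=\exp\sum_{s<t}\Big(\langle b_s,x_{s+1}-Ax_s\rangle-\tfrac12\|b_s\|^2\Big)$$
has mean one under $\mathbb P_A$. Take $b^\theta_s=\Delta_\theta x_s\mathbf 1\{s<\sigma_\theta\}$. On the event $\{\sigma_\theta=t\}$, $\Lambda(b^\theta)$ is the density of $\mathbb P_{A+\Delta_\theta}$ with respect to $\mathbb P_A$. Hence
$$\mathbb E_\theta\,\mathbb P_{A+\Delta_\theta}(\mathrm{reject})\le\tfrac14+\mathbb E_A\big[\mathbf 1_{\rm reject}\,\mathbb E_\theta\Lambda(b^\theta)\big].$$
Since $\Lambda(b)\Lambda(b')=\Lambda(b+b')\exp\sum_s\langle b_s,b'_s\rangle$, the second moment of $\mathbb E_\theta\Lambda(b^\theta)$ is at most $\mathbb Ee^D$. Cauchy–Schwarz concludes. ∎

**Lemma 5 (Reaching the unit circle).** *Let $B$ be symmetric with an eigenvalue $\pm(1-\gamma)$, where $0<\gamma\le1$. If an $(\infty,\delta)$-sound test of length $t$ accepts with probability at least $1/2$ under $B$, then $t\gamma\ge L/2$.*

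*Proof.* Let $u$ be a corresponding unit eigenvector. The matrix $B'=B\pm\gamma uu^\top$ is unstable, and
$$\mathrm{KL}(\mathbb P_B\|\mathbb P_{B'})=\frac{\gamma^2}2\sum_{s<t}\mathbb E_B(u^\top x_s)^2\le\frac{\gamma^2t}{2(1-(1-\gamma)^2)}\le\frac{t\gamma}2.$$
By data processing, the divergence is at least $L/2-\log2\ge L/4$. ∎

### 5.1 Proof of part (a)

Lemma 5 with $B=A$ gives $t\ge hL/2$. Set $\gamma=L/(4t)$, so that $\gamma\le1/(2h)$.

**Step 1** (Planting a slow mode). The map $x_s\mapsto(-1)^sx_s$ sends $\mathbb P_B$ to $\mathbb P_{-B}$ for every $B$. By (4), we may therefore assume that
$$S:=\sum_{j:\lambda_j\ge0}\gamma_j^{-4}\ge h_4^4/2,\qquad\text{where }\gamma_j=1-\lambda_j>\gamma.$$
We perturb $A$ only on the span of the corresponding eigenvectors, and compute in that eigenbasis. With independent uniform signs $\epsilon_j$, put
$$v_j=\frac{\epsilon_j}{\gamma_j},\qquad a=\sum_j\frac{v_j^2}{\gamma_j-\gamma},\qquad A_v=A+\frac{vv^\top}a.$$
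The matrix $(1-\gamma)I-A_v=\operatorname{diag}(\gamma_j-\gamma)-vv^\top/a$ is positive semidefinite by Cauchy–Schwarz. It annihilates the vector $(v_j/(\gamma_j-\gamma))_j$. Thus, on this subspace, $0\preceq A_v\preceq(1-\gamma)I$, and $1-\gamma$ is an eigenvalue of $A_v$.

**Step 2** (Energy of the perturbation). We have $(A_v-A)x_s=vq_s$, where $q_s=v^\top x_s/a$. Let $g=\sum_jv_j^2/\gamma_j$. Then
$$a-g=\sum_j\frac{\gamma v_j^2}{\gamma_j(\gamma_j-\gamma)}\ge\gamma S.$$
The Sherman–Morrison formula gives
$$\mathbb E_{A_v}q_s^2\le\frac{v^\top(I-A_v^2)^{-1}v}{a^2}\le\frac{v^\top(I-A_v)^{-1}v}{a^2}=\frac g{a(a-g)}\le\frac1{\gamma S}.$$

**Step 3** (Second moment). Let $E=4t/(\gamma S)=16t^2/(LS)$. Let $\sigma_v$ be the first $s$ with $\sum_{r\le s}q_r^2>E$, capped at $t$. By Markov's inequality, $\mathbb P_{A_v}(\sigma_v<t)\le1/4$. By Cauchy–Schwarz, Lemma 4 applies with $D=E|\langle v,v'\rangle|$. The overlap $\langle v,v'\rangle$ is a Rademacher sum of variance $S$, so
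$$\mathbb Ee^D\le2e^{E^2S/2}=2\exp\Big(\frac{128t^4}{L^2S}\Big).$$

Suppose that $t^4\le L^3S/256$. Then $\mathbb Ee^D\le2\delta^{-1/2}$, and the average rejection probability under $A_v$ is at most $1/4+(2\sqrt\delta)^{1/2}\le1/2$. So some $A_v$ is accepted with probability at least $1/2$. Lemma 5 then gives $t\gamma\ge L/2$, which contradicts $t\gamma=L/4$. Hence $t^4>L^3h_4^4/512$. ∎

### 5.2 Proof of part (b)

Here the trajectory may be much longer than the relaxation time of the planted mode, and the bound of Lemma 4 is too crude. We use the rotation invariance of $A$ instead.

Let $\alpha=1-1/h$ and $\beta=1-1/(\kappa h)$. For $u$ uniform on $\{\pm d^{-1/2}\}^d$, set
$$A_u=\alpha I+(\beta-\alpha)uu^\top,\qquad\text{so that }\mathcal H(A_u)=\kappa h.$$
Assume $t\le hd/(64\kappa^3)$. We show that the test cannot reject every $A_u$ with probability at least $1-\delta$.

**Step 1** (Whitening). Let $X$ have rows $x_1^\top,\dots,x_t^\top$, let $\mathsf S$ be the $t\times t$ lower shift, and put $V=(I-\alpha\mathsf S)X$. Under $A$, the entries of $V$ are i.i.d. standard Gaussian. Under $A_u$, only the component $Vu$ changes. It stays independent of the rest, and its covariance becomes $BB^\top$, where
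$$B=I+(\beta-\alpha)\mathsf S(I-\beta\mathsf S)^{-1},\qquad B^{-1}=I-(\beta-\alpha)\mathsf S(I-\alpha\mathsf S)^{-1}.$$
Summing geometric series gives
$$\|B-I\|\le\kappa-1,\qquad\|B-I\|_F^2\le t\kappa/h,\qquad\|B^{-1}\|\le2.$$
So the eigenvalues $\mu_i$ of $BB^\top-I$ satisfy
$$\mu_i\ge-\tfrac34,\qquad U:=\sum_i\mu_i^2\le(\kappa+1)^2\frac{t\kappa}h\le\frac d{16}.$$
Multiply $V$ on the left by an orthogonal matrix that diagonalizes $BB^\top$. Its rows become independent, with law $\mathcal N(0,I)$ under $A$ and $\mathcal N(0,I+\mu_iuu^\top)$ under $A_u$.

**Step 2** (Truncated second moment). When $\mu_i>0$, represent row $i$ as $\sqrt{\mu_i}\,g_iu+\mathcal N(0,I)$, with independent standard Gaussian $g_i$. The event
$$\mathcal G=\Big\{\sum_{\mu_i>0}\mu_i^2g_i^2\le4U\Big\}$$
has probability at least $3/4$. Let $\Lambda$ be the density, with respect to $\mathbb P_A$, of the mixture over $(u,g)$ restricted to $\mathcal G$. Take an independent copy $(u',g')$ and put $r=\langle u,u'\rangle$. Gaussian integration, row by row, gives
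$$\mathbb E_A\Lambda^2=\mathbb E\Big[\mathbf 1_{\mathcal G}(g)\mathbf 1_{\mathcal G}(g')\exp\Big(r\sum_{\mu_i>0}\mu_ig_ig_i'\Big)\prod_{\mu_i<0}(1-\mu_i^2r^2)^{-1/2}\Big].$$
Since $(1-x)^{-1/2}\le e^{2x}$ on $[0,9/16]$, the product is at most $e^{2Ur^2}$. Drop the second indicator and integrate over $g'$. On $\mathcal G$, the exponential then contributes at most $e^{2Ur^2}$. As $r$ is a Rademacher sum of variance $1/d$,
$$\mathbb E_A\Lambda^2\le\mathbb Ee^{4Ur^2}\le(1-8U/d)^{-1/2}\le\sqrt2.$$
By Cauchy–Schwarz, the average rejection probability under $A_u$ is at most $1/4+(\sqrt2\,\delta)^{1/2}<1-\delta$. ∎

Part (c) also randomizes the frequency of the hidden mode. It is proved in Appendix B.

### 5.3 Concluding steps

*Proof of Corollary 1.* A $(\kappa H,\delta)$-sound test is $(\infty,\delta)$-sound. The lower bound follows from Theorem 1(a) and (b) at $A=(1-1/H)I$, where $h_4=d^{1/4}H$. For the upper bound, run the rule of Theorem 2 for $C\Phi(\log(dH/\delta))$ steps, and accept if it has stopped with $\hat h\le\kappa H$.

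Now fix $H$ and $\delta$. The lower bound of order $(d\log d)^{1/4}$ is Theorem 1(c). For the upper bound, use $T(m,n)$ with $n=\lceil C_*L\rceil$ and $m=\lceil C'(d\log d)^{1/4}\rceil$. For large $d$ we have $N\le\log d$. Both parts of Proposition 1 then apply, provided $C'$ is large enough in terms of $H$. ∎

*Proof of Corollary 2.* Take $\kappa=64$ and $h=J/64$ in Section 5.2, so that $t\le hd/(64\kappa^3)$. Under $\alpha I$, the eigenvalue to be estimated is at most $th=tJ/64$. Under $A_u$, it equals $\sum_{k<t}(t-k)\beta^{2k}$. The terms with $k\le J/4$ already sum to at least $3tJ/32$. The two values differ by a factor of at least 6. A factor-2 estimate would thus give a test of the kind excluded in Section 5.2. ∎

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Since $\mathcal H(A)\ge m$, there are $|z_0|\le1$ and a unit vector $u$ such that $e^*=u^*(I-z_0A)$ has norm at most $1/m$. For unstable $A$, take $z_0$ to be the inverse of an eigenvalue of modulus at least one, and $e=0$.

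Write $P_i=P_i(z_0)$ and $q=\|Q(z_0)\|$. By Cauchy–Schwarz, $\sum_{i<m}\|f^*P_i\|\le mq\|f\|$ for every vector $f$. With $P_{-1}=0$, we have $u^*(z_0A)^i=u^*-e^*P_{i-1}$. Summing over $i\le j$ gives
$$u^*P_j=(j+1)u^*-\sum_{i<j}e^*P_i.$$
Thus $j+1\le\|u^*P_j\|+q$ for $j<m$. Averaging over $j$ gives $q\ge(m+1)/4$.

Choose unit vectors $a,b$ with $|a^*Q(z_0)b|=q$. The polynomial $a^*Q(z)b$ has degree less than $m$. By the maximum principle, its maximum modulus $q'$ on the circle is at least $q$. By Bernstein's inequality, its derivative there has modulus at most $mq'$. Every point of the circle is within arc length $\pi/(7m)$ of a $7m$-th root of unity. At one of these roots, the modulus is therefore at least $(1-\pi/7)q'>m/8$. ∎

*Proof of Lemma 2.* By (1), $y_j(z)$ is a function of $x_{jm}$ plus
$$m^{-1/2}\sum_{k=1}^mz^kP_{m-k}(z)\eta_{jm+k}.$$
Given the earlier blocks, we can thus write $w^*y_j=\zeta+\sum_ia_i\xi_i$. Here $\zeta$ is a constant, the $\xi_i$ are the noise coordinates of block $j$, and $\|a\|=\|w^*Q(z)\|$.

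From $\mathbb Ee^{\xi_i^2/K^2}\le2$ we get $K\ge1$ and $\mathbb E\xi_i^4\le2K^4$. Hence $\mathbb E|\sum_ia_i\xi_i|^4\le5K^4\|a\|^4$. The variable $U=|w^*y_j|^2$ then satisfies, conditionally,
$$\mathbb EU=|\zeta|^2+\|a\|^2,\qquad\mathbb EU^2\le40K^4(\mathbb EU)^2.$$
By the Paley–Zygmund inequality, $U\ge\|a\|^2/2$ with conditional probability at least $p$. The number of blocks where this happens stochastically dominates a Binomial$(n,p)$ variable. By Chernoff's bound, it is at least $pn/2$ with probability at least $1-e^{-pn/8}$. ∎

*Proof of Lemma 3.* Let $|z|=1$ and $1\le r\le1+1/(2h)$. The matrix $I-rzA=r(I-zA)-(r-1)I$ has least singular value at least $1/(2h)$. So $R$ is analytic, with norm at most $2h$, on the disc of radius $1+1/(2h)$. Cauchy's estimate gives
$$\|A^j\|\le2h\big(1+1/(2h)\big)^{-j}\le2he^{-j/(3h)}.\qquad∎$$

## B Proof of Theorem 1(c)

Since $t\ge1$, it suffices to treat large $d$. Let $k=\lfloor d/2\rfloor$. A test may ignore observations, so it is enough to exclude the length $t=\lfloor(k\log k)^{1/4}/8\rfloor$.

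Identify the first $2k$ coordinates with $\mathbb C^k$. Draw $z$ uniformly on the unit circle and, independently, $v$ uniformly on $\{\pm k^{-1/2}\}^k$. For $\theta=(z,v)$, let $\Delta_\theta$ act as $zvv^\top$ on $\mathbb C^k$ and as zero on any remaining coordinate. As a real matrix it has spectral radius one.

Put $q_s=v^\top x_s\in\mathbb C$ and $\zeta_s=q_s-zq_{s-1}$. Under $\mathbb P_{\Delta_\theta}$, we have $\mathbb E|q_s|^2=2s$ and $\mathbb E|\zeta_s|^2=2$. Let $\sigma_\theta$ be the first $s$, capped at $t$, such that
$$\sum_{r=1}^s|q_r|^2>16t^2\quad\text{or}\quad\sum_{r=1}^s|\zeta_r|^2>16t.$$
Markov's inequality gives $\mathbb P_{\Delta_\theta}(\sigma_\theta<t)\le1/4$.

For two parameters $\theta,\theta'$, let $T=\sigma_\theta\wedge\sigma_{\theta'}-1$ and $\Sigma=\sum_{s\le T}\bar q_sq_s'$. The sum in Lemma 4 is at most $|\langle v,v'\rangle|\,|\Sigma|$, and Cauchy–Schwarz gives $|\Sigma|\le16t^2$.

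A better bound holds when the two frequencies are apart. Sum the identity
$$\bar q_sq_s'-\bar zz'\,\bar q_{s-1}q'_{s-1}=\bar\zeta_sq_s'+\bar z\,\bar q_{s-1}\zeta_s'$$
over $1\le s\le T$. Cauchy–Schwarz then gives
$$\big|(1-\bar zz')\Sigma+\bar zz'\,\bar q_Tq_T'\big|\le32t^{3/2}.$$
The same computation with two equal parameters shows that $|q_T|^2$ and $|q'_T|^2$ are at most $32t^{3/2}$. Hence $|\Sigma|\le64t^{3/2}/|z-z'|$.

We apply Lemma 4 with
$$D=|\langle v,v'\rangle|\min\{16t^2,\ 64t^{3/2}/|z-z'|\}.$$
The event $|z-z'|<t^{-1/4}$ has probability at most $t^{-1/4}/2$. Also, $\mathbb Ee^{x|\langle v,v'\rangle|}\le2e^{x^2/(2k)}$ for $x\ge0$. Therefore
$$\mathbb Ee^D\le2\exp(2048\,t^{7/2}/k)+t^{-1/4}\exp(128\,t^4/k).$$
With our choice of $t$, the first term tends to 2 and the second is $O(k^{-1/32})$. For large $d$, the average rejection probability under the unstable matrices $\Delta_\theta$ is thus at most $1/4+\sqrt{3\delta}<1-\delta$. This contradicts soundness. ∎
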